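# A SHARP PARAMETER CONDITION FOR GLOBAL CONVERGENCE OF THE DP CONJUGATE GRADIENT METHOD WITH STRONG WOLFE STEPS IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DP conjugate gradient method of Diphofu, Kaelo and Tufa contains a damping constant $\mu>0$ and is known to converge when the strong Wolfe parameter satisfies $\sigma<1/4$. We give a max–min formula for a threshold $\mu^*(\sigma)$ such that, in dimension at least three, convergence is guaranteed if and only if $\mu\ge\mu^*(\sigma)$. Under this condition, in any dimension, the smaller of two consecutive gradient norms tends to zero whenever the objective is bounded below and has a uniformly continuous gradient. Lipschitz gradients give $O(\epsilon^{-2})$ iteration complexity. We prove that $\mu^*(\sigma)=\max\{0,2\sqrt\sigma-1\}$ precisely when $\sigma\le0.3657\ldots$. For larger $\sigma$ we obtain explicit bounds, which show that $\mu^*(\sigma)\sim1/(2\sqrt{1-\sigma})$ as $\sigma\to1$. Thus every $\sigma<1$ is admissible with enough damping, and for the published value $\mu=0.2$ the exact range in dimension at least three is $\sigma\le0.36$.

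**Mathematics Subject Classification.** 90C06, 90C30, 65K05.

**Keywords.** Conjugate gradient, global convergence, strong Wolfe line search, descent property, sharp threshold.

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large problems

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

with $f$ continuously differentiable. Writing $g_k=\nabla f(x_k)$, they generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{2}$$

The step $\alpha_k>0$ is commonly required to meet the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{3}$$

$$|\nabla f(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|,\tag{4}$$

where $0<\delta<\sigma<1$. We put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm.

A larger $\sigma$ makes the line search easier to satisfy, so one would like to know how large it may be. For the Fletcher–Reeves method the answer is classical. Al-Baali [1] proved convergence for $\sigma<1/2$. Liu *et al.* [9] and Dai and Yuan [4] covered $\sigma=1/2$, and the latter showed that uphill directions can occur for $\sigma>1/2$.

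Rivaie *et al.* [11] introduced the RMIL parameter, which has denominator $\|d_{k-1}\|^2$. Its truncated form RMIL+, due to Z. Dai [6], satisfies

$$0\le\beta_k\le\frac{\|g_k\|^2}{\|d_{k-1}\|^2}.\tag{5}$$

Yousif [12] proved descent and global convergence of RMIL+ for $\sigma<1/4$, and Yousif *et al.* [13] developed that argument into a general criterion.

Diphofu *et al.* [7] combined RMIL+ with the numerator of Dai and Liao [3] and a damping term, obtaining

$$\beta_k^{\rm DP}=\max\left\{0,\ \frac{\min\{g_k^T(y_{k-1}-s_{k-1}),\|g_k\|^2\}}{\|d_{k-1}\|^2}-\mu\frac{|g_k^Ty_{k-1}|}{\|d_{k-1}\|\|y_{k-1}\|}\right\},\qquad\mu>0.\tag{6}$$

Their main result [7, Thm. 3.1] is that $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous near it. Its proof requires $\sigma<1/4$ and uses (6) only through (5), so $\mu$ plays no part.

Other work addresses the remaining hypotheses. Dai *et al.* [5] showed that under strong Wolfe steps, descent can replace sufficient descent in convergence proofs. Li *et al.* [8] treated non-Lipschitz gradients for a different CG method, and Chan–Renous-Legoubin and Royer [2] obtained complexity bounds by means of restarts. These results do not decide when (6) produces descent directions.

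This paper determines the pairs $(\sigma,\mu)$ for which the unmodified DP method is guaranteed to converge when $n\ge3$. The damping turns out to remove the restriction $\sigma<1/4$. For example, $\mu=0.2$ permits $\sigma=0.36$, $\mu=1$ permits $\sigma=0.7$, and $\mu=1.85$ permits $\sigma=0.9$. For convergence we assume only that $f$ is bounded below and that its gradient is uniformly continuous on the level set.

Section 2 states the algorithm and defines the threshold. Section 3 proves that the threshold condition is sufficient, and necessary for $n\ge3$. Section 4 evaluates the threshold in closed form for $\sigma\le0.3657\ldots$ and bounds it from both sides beyond that value. Section 5 concludes.

## 2. The method

We study the algorithm of [7] with stopping tolerance zero.

**Algorithm 1. The DP method.**

1. Choose $0<\delta<\sigma<1$, $\mu>0$ and $x_0\in\mathbb R^n$. Put $k=0$.
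2. Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (6).
3. Take any $\alpha_k>0$ satisfying (3) and (4), and put $x_{k+1}=x_k+\alpha_kd_k$.
4. Increase $k$ by one and return to Step 2.

The algorithm *breaks down* if $g_k\ne0$ and Step 3 has no solution. Observe that (4) gives $y_k\neq0$ when $g_k^Td_k<0$, so that (6) is defined after every descent step.

For $\tau,\vartheta\ge0$, let $\psi=\arctan\tau$, $\theta=\arctan\vartheta$ and $\gamma=\min\{\psi+\theta,\pi/2\}$. Define the continuous functions

$$T(\tau,\vartheta)=\frac{\sin\gamma}{\sigma\cos\theta/\cos\psi+\cos\gamma},\qquad G(\tau,\vartheta)=\frac1{\sqrt{(1+\tau^2)(1+T(\tau,\vartheta)^2)}}.\tag{7}$$

Lemma 3.1 will show that $G$ is the fraction of the damping that remains effective in the least favourable step with the given angles.

A *chain* consists of a number $\vartheta_0\ge0$ and pairs $(A_j,\tau_j)\in(0,1)\times[0,\infty)$, $j=1,\dots,N$, with $N\ge1$. We set $A_0=0$, $q_0=1/(1+\vartheta_0^2)$ and, for $j\ge1$,

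$$\vartheta_j=\frac{A_j\tau_j}{1-A_j},\qquad q_j=\frac1{(1-A_j)(1+\vartheta_j^2)},\qquad w_j=\frac{\sigma q_{j-1}-A_j}{G(\tau_j,\vartheta_{j-1})}.\tag{8}$$

The $w_j$ are the *weights* of the chain, and the chain *escapes* if $\sigma q_N>1$. The threshold is

$$\mu^*(\sigma)=\max\Big\{0,\ \sup_{\text{escaping chains}}\ \min_{1\le j\le N}w_j\Big\}.\tag{9}$$

It depends on $\sigma$ alone, and Section 4 shows that it is finite for all $\sigma<1$.

## 3. Global convergence

Let $\Omega=\{x:f(x)\le f(x_0)\}$. We work under the following hypotheses.

**Assumption 3.1.** *The function $f$ is continuously differentiable and bounded below.*

**Assumption 3.2.** *The gradient of $f$ is uniformly continuous on $\Omega$.*

Both hold for every continuously differentiable $f$ with $\Omega$ bounded, so they are weaker than the assumptions of [7].

For a gradient $g\ne0$ and a direction $d$, put $A=1+g^Td/\|g\|^2$. Then $d$ is a descent direction exactly when $A<1$. In that case let $\vartheta$ be the tangent of the angle between $-g$ and $d$, call $(A,\vartheta)$ the *state*, and put

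$$q=\frac{-g^Td}{\|d\|^2}=\frac1{(1-A)(1+\vartheta^2)}.\tag{10}$$

We write $A_k,\vartheta_k,q_k$ for these quantities at iteration $k$, and keep the index $j$ for chains. The initial state is $(0,0)$, and $A_{k+1}=\beta_{k+1}g_{k+1}^Td_k/\|g_{k+1}\|^2$.

**Lemma 3.1.** *Suppose that $d_k$ is a descent direction, $g_{k+1}\ne0$ and $A_{k+1}>0$. Then the angle between $g_{k+1}$ and $d_k$ is acute. If $\tau_{k+1}$ is its tangent, then*

$$A_{k+1}\le\sigma q_k-\mu G(\tau_{k+1},\vartheta_k).\tag{11}$$

*If also $A_{k+1}<1$, then $\vartheta_{k+1}=A_{k+1}\tau_{k+1}/(1-A_{k+1})$.*

*Proof.* We omit the index $k$ and write $+$ for $k+1$. Formula (6) is unchanged when all its vectors are multiplied by one positive number, so we may assume $\|d\|=1$. Since $A_+>0$, we have $\beta_+>0$ and $g_+^Td>0$. Hence $g_+^Ts>0$, and (6) forces $g_+^Ty>0$.

Put $r=\|g_+\|$ and $\rho=\|g\|$, and let $\psi,\theta,\gamma$ correspond to $(\tau_+,\vartheta)$ as in (7). The angle $\gamma'$ between $g_+$ and $-g$ is at most $\psi+\theta$. Moreover,

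$$g_+^Ty=r(r+\rho\cos\gamma'),\qquad\|y\|^2=(r+\rho\cos\gamma')^2+\rho^2\sin^2\gamma'.$$

The function $h(r,\omega)=r\rho\sin\omega/(r+\rho\cos\omega)$ is nondecreasing in both $r>0$ and $\omega\in[0,\pi/2]$.

If $\gamma'\le\pi/2$, then $\gamma'\le\gamma$ and

$$\beta_+\le r^2-\mu\frac{g_+^Ty}{\|y\|}=r^2\left(1-\frac\mu{\sqrt{r^2+h(r,\gamma')^2}}\right).\tag{12}$$

If $\gamma'>\pi/2$, then $\gamma=\pi/2$ and $h(r,\gamma)=\rho$. In this case $g_+^Ty<r^2$ and $\|y\|^2<r^2+\rho^2$, so

$$0<\beta_+\le g_+^Ty\left(1-\frac\mu{\|y\|}\right)\le r^2\left(1-\frac\mu{\sqrt{r^2+\rho^2}}\right).$$

Since $A_+=\beta_+\cos\psi/r$, both cases give

$$0<A_+\le r\cos\psi\left(1-\frac\mu{\sqrt{r^2+h(r,\gamma)^2}}\right).\tag{13}$$

By (4), $r\le\bar r:=\sigma q/\cos\psi$. The bracket in (13) is positive and increases with $r$, so we may replace $r$ by $\bar r$. As $q=\rho\cos\theta$, we have $h(\bar r,\gamma)=\bar r\,T(\tau_+,\vartheta)$, and the right side of (13) becomes $\sigma q-\mu G(\tau_+,\vartheta)$.

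Finally, the component of $d_+$ along $-g_+/r$ is $r(1-A_+)$. Its orthogonal component has length $\beta_+\sin\psi=rA_+\tau_+$. This gives the formula for $\vartheta_+$. □

**Lemma 3.2.** *If $\mu\ge\mu^*(\sigma)$, then every direction generated by Algorithm 1 is a descent direction and satisfies $\sigma q_k\le1$. If $\mu\ge\mu^*(\sigma')$ for some $\sigma'\in(\sigma,1)$, then*

$$g_k^Td_k\le-(1-\sigma/\sigma')\|g_k\|^2.$$

*Proof.* The first claim holds for $k=0$. If it holds at $k$, then $A_{k+1}<\sigma q_k\le1$ by Lemma 3.1, so $d_{k+1}$ is a descent direction. Thus, if the claim fails, there is a $K$ such that $d_0,\dots,d_K$ are descent directions and $\sigma q_K>1$. By (10), $A_K>0$.

Let $i<K$ be the last index with $A_i\le0$. The number $\vartheta_i$ and the pairs $(A_k,\tau_k)$, $i<k\le K$, form an escaping chain. Its initial value of $q$ is $1/(1+\vartheta_i^2)\ge q_i$. Hence all its weights are at least $\mu$, by (11).

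Lowering one $A_j$ in a chain, with the other data fixed, strictly raises $w_j$. It changes $w_{j+1}$ (or $q_N$, if $j=N$) continuously and leaves the other weights alone. We may therefore lower $A_N,A_{N-1},\dots,A_1$ in this order, each by a sufficiently small amount, and obtain an escaping chain whose weights all exceed $\mu$. This contradicts $\mu\ge\mu^*(\sigma)$.

For the second claim, the steps also satisfy (4) with $\sigma'$ in place of $\sigma$. The first claim gives $q_k\le1/\sigma'$, and so $A_{k+1}\le\sigma q_k\le\sigma/\sigma'$. □

Conversely, chains can be realized by the algorithm.

**Lemma 3.3.** *Let $n\ge3$, $0<\delta<\sigma<1$ and $0<\mu<\mu^*(\sigma)$. There is a function $f\in C^\infty(\mathbb R^n)$, with bounded level sets and a globally Lipschitz gradient, on which some run of Algorithm 1 breaks down.*

*Proof.* Fix an escaping chain with all weights greater than $\mu$. We first choose points and gradients, and then construct $f$.

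*Reaching the first state.* Start at $x_0=0$ with a unit vector $g_0$. If the chain has $\vartheta_0=0$, we are already in its first state. Otherwise take $\alpha_0=1$ and a vector $g_1\perp d_0$ of length $r$. By (6), the new state has $A=0$ and

$$\vartheta=r\max\{0,1-\mu/\sqrt{1+r^2}\}.$$

A suitable $r>0$ makes this equal to $\vartheta_0$.

*Following the chain.* Suppose that the current pair $(g,d)$ has state $(A_{j-1},\vartheta_{j-1})$. Let $\psi,\theta,\gamma$ correspond to $(\tau_j,\vartheta_{j-1})$. Since $n\ge3$ and $|\psi-\theta|\le\gamma\le\psi+\theta$, there is a unit vector $u$ at angle $\psi$ to $d$ and at angle $\gamma$ to $-g$. The new gradient $g_+=ru$ satisfies (4) for

$$0<r\le\bar r=\sigma q_{j-1}\|d\|/\cos\psi.$$

With step length $\alpha$, formula (6) gives a value $A_+(r,\alpha)$ that is continuous on $(0,\bar r]\times[0,\infty)$. By (5), it tends to zero as $r\to0$.

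Since $\gamma\le\pi/2$, we have $g_+^Ty\ge r^2$. So at $\alpha=0$ the minimum in (6) is $r^2$, and the computation in (12) and (13) gives

$$A_+(\bar r,0)=\sigma q_{j-1}-\mu G(\tau_j,\vartheta_{j-1})>A_j.$$

For every sufficiently small $\alpha>0$, some $r\in(0,\bar r)$ therefore gives $A_+(r,\alpha)=A_j$. The new state is then $(A_j,\vartheta_j)$. We choose $\alpha$ so that the new point differs from all earlier ones.

*Producing an uphill direction.* At the end of the chain, let $\theta=\arctan\vartheta_N$, and choose $\psi\in(0,\pi/2)$ with $\sigma q_N-\mu\cos\psi>1$. Take a unit vector $u$ at angle $\psi$ to $d$ and at angle $|\psi-\theta|$ to $-g$. Let the next gradient be $g_K=(\sigma q_N\|d\|/\cos\psi)u$, which satisfies (4).

Now $g_K^Ty>\|g_K\|^2$. For all small $\alpha>0$, the minimum in (6) is thus $\|g_K\|^2$, and $d_K$ does not depend on $\alpha$. The Cauchy–Schwarz inequality gives $A_K\ge\sigma q_N-\mu\cos\psi>1$, that is, $g_K^Td_K>0$.

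Since $\psi>0$, the vectors $d_K$ and $d$ are not parallel. Different small values of $\alpha$ therefore give disjoint lines $x_K+\mathbb Rd_K$. We choose one of these lines that contains none of $x_0,\dots,x_{K-1}$.

*Constructing $f$.* Put $f_0=0$, $f_{k+1}=f_k+\alpha_kg_k^Td_k$ for $k<K$, and

$$l_k(x)=f_k+g_k^T(x-x_k),\qquad Q(x)=l_K(x)+\|x-x_K\|^2.$$

For $k<K$, take smooth functions $\chi_k$ equal to one near $x_k$, with disjoint compact supports that miss the chosen line. Define

$$f=Q+\sum_{k<K}\chi_k\,(l_k-Q).$$

This function equals $Q$ outside a compact set, so it has bounded level sets and a bounded Hessian. It has value $f_k$ and gradient $g_k$ at $x_k$. Hence (3) and (4) hold for $k<K$. For every $\alpha>0$, however,

$$f(x_K+\alpha d_K)=f_K+\alpha g_K^Td_K+\alpha^2\|d_K\|^2>f_K+\delta\alpha g_K^Td_K.$$

Thus (3) has no positive solution at $x_K$, although $g_K\ne0$. □

When $\mu=\mu^*(\sigma)$, we have established only descent. The next lemma makes sufficient descent unnecessary. The idea of combining neighbouring terms of Zoutendijk's series [14] through (4) comes from Dai *et al.* [5].

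**Lemma 3.4.** *Suppose that $d_0,\dots,d_k$ are descent directions, where $k\ge1$. Put $\nu_i=-g_i^Td_i/\|d_i\|$ and $\nu_{-1}=0$. Then*

$$\min\{\|g_{k-1}\|,\|g_k\|\}\le2\nu_k+\sigma\nu_{k-1}+\sigma\nu_{k-2}.\tag{14}$$

*Proof.* By (2), (4) and (5),

$$\|g_k\|^2\le\nu_k\|d_k\|+\sigma\nu_{k-1}\beta_k\|d_{k-1}\|\le\nu_k\|g_k\|+(\nu_k+\sigma\nu_{k-1})\frac{\|g_k\|^2}{\|d_{k-1}\|}.$$

It follows that $\min\{\|g_k\|,\|d_{k-1}\|\}\le2\nu_k+\sigma\nu_{k-1}$.

For $k\ge2$, the vectors $-g_{k-1}$ and $d_{k-1}$ have the same component orthogonal to $d_{k-2}$. By (4), the component of $g_{k-1}$ along $d_{k-2}$ has length at most $\sigma\nu_{k-2}$. Hence $\|g_{k-1}\|\le\|d_{k-1}\|+\sigma\nu_{k-2}$, which also holds for $k=1$. The two estimates give (14). □

We can now state the main result.

**Theorem 3.1.** *Let $0<\delta<\sigma<1$ and $\mu>0$.*

*(i) Suppose that $\mu\ge\mu^*(\sigma)$ and that Assumptions 3.1 and 3.2 hold. Then, in any dimension, Algorithm 1 never breaks down. Every run either stops at a stationary point or satisfies*

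$$\lim_{k\to\infty}\min\{\|g_{k-1}\|,\|g_k\|\}=0,\tag{15}$$

*and in particular $\liminf\|g_k\|=0$. If the gradient is $L$-Lipschitz on $\Omega$, then*

$$\sum_{k\ge1}\min\{\|g_{k-1}\|,\|g_k\|\}^2\le C:=\frac{4(1+\sigma)^2L\,(f(x_0)-\inf f)}{\delta(1-\sigma)},\tag{16}$$

*and for every $\epsilon>0$ some $k\le C\epsilon^{-2}+1$ has $\|g_k\|\le\epsilon$.*

*(ii) Suppose that $\mu<\mu^*(\sigma)$ and $n\ge3$. Then some run breaks down at a nonstationary point of a $C^\infty$ function with bounded level sets and a globally Lipschitz gradient.*

*Proof.* Part (ii) is Lemma 3.3.

In part (i), all directions are descent directions by Lemma 3.2. A strong Wolfe step exists along any descent direction of a continuously differentiable function that is bounded below [10, Lem. 3.1]. So there is no breakdown. Conditions (3) and (4) give $x_k\in\Omega$ and

$$\delta\sum_k\nu_k\|s_k\|\le f(x_0)-\inf f,\qquad(1-\sigma)\nu_k\le\|y_k\|.\tag{17}$$

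Suppose that $\nu_k$ is bounded away from zero along a subsequence. The first inequality gives $s_k\to0$ along it, and Assumption 3.2 then gives $y_k\to0$ along it. This contradicts the second inequality. Hence $\nu_k\to0$ in an infinite run, and (15) follows from (14).

If $\|y_k\|\le L\|s_k\|$, then (17) yields

$$\sum_k\nu_k^2\le\frac{L\,(f(x_0)-\inf f)}{\delta(1-\sigma)}.$$

Applying the triangle inequality in $\ell^2$ to (14) proves (16), and the iteration bound follows. □

## 4. Evaluation of the threshold

We begin with estimates for the functions in (7).

**Lemma 4.1.** *For all $\tau,\vartheta\ge0$,*

$$T^2\le\frac{1+\vartheta^2}{\sigma^2(1+\tau^2)},\qquad T\le\max\Big\{\tau,\frac\vartheta\sigma\Big\},\qquad G\ge1-\frac{\tau^2}2-\frac{(\tau+\vartheta)^2}{2(1+\sigma)^2}.\tag{18}$$

*Proof.* The first inequality is immediate from (7), and it is an equality when $\tau\vartheta\ge1$. In that case $(1+\vartheta^2)/(1+\tau^2)\le\vartheta^2$, so $T\le\vartheta/\sigma$. When $\tau\vartheta\le1$,

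$$T=\frac{\tau+\vartheta}{1-\tau\vartheta+\sigma(1+\tau^2)}=\frac{(1-\tau\vartheta)\,\tau+\sigma(1+\tau^2)\,(\vartheta/\sigma)}{(1-\tau\vartheta)+\sigma(1+\tau^2)}\tag{19}$$

is a weighted mean of $\tau$ and $\vartheta/\sigma$. This proves the second inequality.

Let $\phi=\arctan T$. For $\tau\vartheta\le1$, formula (19) gives

$$\phi=\arctan\tau-\arctan\frac{\sigma\tau-\vartheta}{1+\sigma}\le\frac{\tau+\vartheta}{1+\sigma}.$$

The bound on $\phi$ persists for $\tau\vartheta>1$, where $T$ decreases with $\tau$. The third inequality now follows from $G=\cos\psi\cos\phi\ge1-(\psi^2+\phi^2)/2$ and $\psi\le\tau$. □

Lower bounds come from chains with constant $\tau$. For $0\le A<1$, put

$$\vartheta(A,\tau)=\frac{A\tau}{1-A},\qquad q(A,\tau)=\frac{1-A}{(1-A)^2+A^2\tau^2},\qquad W(A,\tau)=\frac{\sigma q(A,\tau)-A}{G(\tau,\vartheta(A,\tau))}.$$

**Lemma 4.2.** *If $0<\bar A<1$, $\tau\ge0$ and $\sigma q(\bar A,\tau)>1$, then $\mu^*(\sigma)\ge\min_{0\le A\le\bar A}W(A,\tau)$.*

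*Proof.* The chain with $\vartheta_0=0$, $\tau_j=\tau$ and $A_j=j\bar A/N$ escapes. Its weights are $W(A_{j-1},\tau)+O(1/N)$, uniformly in $j$. Let $N\to\infty$. □

Upper bounds come from inequalities that are preserved along every chain with large weights. We give one for small $\sigma$ and one for large $\sigma$.

**Lemma 4.3.** *Let $b\in[1/2,1)$, and suppose that $a:=\sigma/b\le1$ and $m:=a+b-1>0$. Put*

$$\lambda=\frac m{2a(1-b)(1+\sigma)^2},\qquad\kappa=\frac m{2(1-b)^2}\left(b+\frac1{(1+\sigma)^2}\right).$$

*If $\kappa+\lambda\le1$, $\lambda\le1/4$ and $m/a\le4/9$, then $\mu^*(\sigma)\le m$.*

*Proof.* For $t\ge0$, let $e(t)\ge0$ solve $e+3e^2=(1-\lambda)t$. We first show that

$$a\,\frac{1+e(t)}{1+t}\le\max\{a(1-\lambda t),\,1-b\}.\tag{20}$$

Let $t_1=m/(a\lambda)$. For $t\le t_1$, we have $\lambda t\le4/9$, and so

$$e_1:=(1+t)(1-\lambda t)-1=t(1-\lambda-\lambda t)\ge\tfrac{11}{36}t.$$

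Thus $3e_1^2\ge t^2/4\ge\lambda t^2$, which gives $e_1+3e_1^2\ge(1-\lambda)t$. Hence $e(t)\le e_1$, and (20) holds for $t\le t_1$.

The function $e$ is concave, with $e(0)=0$ and $e'\le1$. Therefore $(1+t)e'(t)\le1+e(t)$, and the left side of (20) is nonincreasing. Since $a(1-\lambda t_1)=1-b$, inequality (20) also holds for $t>t_1$.

Now take a chain whose weights all exceed $m$. We claim that

$$\frac b{1-A_j}\le1+e(\vartheta_j^2)\qquad\text{for all }j.\tag{21}$$

By (20) and $\sigma=ab$, inequality (21) at index $j$ implies

$$\sigma q_j\le\max\{a(1-\lambda\vartheta_j^2),\,1-b\}\le1.\tag{22}$$

The claim therefore shows that the chain does not escape, which proves the lemma.

We use induction, writing $c=1-A_j$. Inequality (21) is trivial when $c\ge b$, which includes $j=0$. Let $c<b$. Then $\sigma q_{j-1}>A_j>1-b$, so (22) at $j-1$ gives $\sigma q_{j-1}\le a-a\lambda\vartheta_{j-1}^2$. By (18) and the inequality $(\tau+\vartheta)^2\le\tau^2/b+\vartheta^2/(1-b)$,

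$$mG(\tau_j,\vartheta_{j-1})\ge m-\frac{\kappa(1-b)^2}b\tau_j^2-a\lambda\vartheta_{j-1}^2.$$

Insert both estimates into $A_j<\sigma q_{j-1}-mG(\tau_j,\vartheta_{j-1})$. The terms in $\vartheta_{j-1}$ cancel, leaving

$$b-c\le\frac{\kappa(1-b)^2}b\tau_j^2=\frac{\kappa(1-b)^2c^2}{b(1-c)^2}\vartheta_j^2.$$

Put $z=b/c>1$. Since $b\ge1/2$, we have $(1-c)/(1-b)\ge2-1/z$. Also $z(2-1/z)^2\ge1+3(z-1)$, because $z+1/z\ge2$. Consequently,

$$(z-1)+3(z-1)^2\le(z-1)\,z\left(\frac{1-c}{1-b}\right)^2\le\kappa\vartheta_j^2\le(1-\lambda)\vartheta_j^2.$$

Thus $z-1\le e(\vartheta_j^2)$, which is (21). □

**Lemma 4.4.** *For $1/3\le\sigma<1$, we have $\mu^*(\sigma)^2\le\min\{U_1,U_2\}$, where*

$$U_1=\frac\sigma{4(1-\sigma)}+\sigma(4-3\sigma),\qquad U_2=\max\left\{\frac1{16(1-\sigma)^2},\ \frac{\sigma(5-3\sigma)}{4(1-\sigma^2)}\right\}.$$

*Proof.* Put $\eta=1-\sigma$, and take a chain whose weights all exceed $\min\{U_1,U_2\}^{1/2}$. It suffices to prove by induction that

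$$\frac1{q_j}\ge\sigma,\qquad\frac1{1-A_j}\le\frac1{q_j}+4\eta.\tag{23}$$

Write $c=1-A_j$. If $c\ge\sigma$, which includes $j=0$, then $1/q_j\ge c\ge\sigma$ and $1/c-c\le(1-\sigma^2)/\sigma\le4\eta$. So (23) holds.

For $j\ge1$, put $H=1+\tau_j^2$ and $v=A_j/c$. Then $1/c=1+v$ and $1/q_j=1-v+cHv^2$. If $cH\ge1/(4\eta)$, then (23) follows from

$$\frac1{q_j}-\sigma\ge\frac{(v-2\eta)^2}{4\eta},\qquad\frac1{q_j}+4\eta-\frac1c\ge\frac{(v-4\eta)^2}{4\eta}.$$

It remains to exclude the case $c<\sigma$, $cH<1/(4\eta)$. Write $q=q_{j-1}$, $\vartheta=\vartheta_{j-1}$ and $T=T(\tau_j,\vartheta)$. The induction hypothesis gives $\sigma q\le1$ and $q^2(1+\vartheta^2)\le1+4\eta q$. Hence $0<\sigma q-A_j\le c\sigma q$, and

$$w_j^2\le c^2H\sigma^2q^2(1+T^2).$$

The first estimate in (18) yields

$$w_j^2\le c^2H+c^2(1+4\eta q)\le\frac\sigma{4\eta}+\sigma^2+4\eta\sigma=U_1.$$

By the second estimate, either $T\le\tau_j$ or $T\le\vartheta/\sigma$. In the former case $w_j^2\le c^2H^2\le1/(16\eta^2)$. In the latter case,

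$$\sigma^2q^2(1+T^2)\le1+4\eta q-(1-\sigma^2)q^2\le1+\frac{4\eta}{1+\sigma}=\frac{5-3\sigma}{1+\sigma},$$

while $c^2H\le\sigma/(4\eta)$. Either way $w_j^2\le U_2$. This contradicts the choice of the chain. □

To state the outcome, define

$$P(a)=(2a-1)\left(a^2+\frac1{(1+a^2)^2}\right)-2a(1-a)^2,\qquad\tfrac12\le a\le1.$$

On this interval $(2a-1)a^2$ increases and $a(1-a)^2$ decreases. The function $(2a-1)/(1+a^2)^2$ also increases, since its derivative has the sign of $(1-a)(1+3a)$. Thus $P$ is strictly increasing. As $P(0.6)<0<P(0.605)$, it has a unique zero $a_0=0.60475\ldots$. We put

$$\sigma_0=a_0^2=0.3657\ldots,\qquad\mu_0=2a_0-1=0.2095\ldots.$$

**Theorem 4.1.** *Let $0<\sigma<1$.*

*(i) If $\sigma\le\sigma_0$, then $\mu^*(\sigma)=\max\{0,2\sqrt\sigma-1\}$.*

*(ii) If $\sigma>\sigma_0$, then $2\sqrt\sigma-1<\mu^*(\sigma)\le\min\{U_1,U_2\}^{1/2}$. If also $\sigma\le9/20$, then $\mu^*(\sigma)\le2\sigma-1/2$.*

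*(iii) If $\sigma\ge2/3$, then $\mu^*(\sigma)\ge\sigma/(2\sqrt{1-\sigma})$. Moreover,*

$$\mu^*(\sigma)=\frac1{2\sqrt{1-\sigma}}+O\big(\sqrt{1-\sigma}\big)\qquad\text{as }\sigma\to1.$$

*Proof.* (i) Fix $\bar A\in(1-\sigma,1)$. The function $W(A,0)=\sigma/(1-A)-A$ has its unique minimum on $[0,\bar A]$ at $A=1-\sqrt\sigma$. Lemma 4.2 therefore gives $\mu^*(\sigma)\ge2\sqrt\sigma-1$ for every $\sigma$.

Let $\sigma\le1/4$. In a chain with positive weights, $A_{j-1}\le1/2$ implies $A_j<\sigma q_{j-1}\le1/2$. So the chain does not escape, and $\mu^*(\sigma)=0$.

For $1/4<\sigma\le\sigma_0$, apply Lemma 4.3 with $a=b=\sqrt\sigma$. Then $m=2a-1<0.21$, so $m/a<4/9$. The number

$$\lambda=\frac{2a-1}{(1+a^2)^2}\cdot\frac1{2a(1-a)}$$

increases with $a$ and is less than $0.24$ at $a=0.605$. Finally,

$$\kappa+\lambda=1+\frac{P(a)}{2a(1-a)^2}\le1.$$

Hence $\mu^*(\sigma)\le2\sqrt\sigma-1$.

(ii) Keep $\bar A$ as above, so that $\sigma q(\bar A,\tau)>1$ for small $\tau$. By (19), uniformly on $[0,\bar A]$,

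$$W(A,\tau)=W(A,0)+W_1(A)\tau^2+O(\tau^4),$$

where

$$W_1(A)=\frac{W(A,0)}2\left(1+\frac1{(1-A)^2(1+\sigma)^2}\right)-\frac{\sigma A^2}{(1-A)^3}.$$

With $a=\sqrt\sigma>a_0$, we have $W_1(1-a)=P(a)/(2a^2)>0$. So $W_1$ has a positive lower bound on a neighbourhood of $1-a$. Outside that neighbourhood, $W(A,0)-(2a-1)$ has a positive lower bound. Therefore $\min_AW(A,\tau)>2a-1$ for small $\tau>0$, and Lemma 4.2 gives the strict inequality.

The first upper bound is Lemma 4.4. For the second, apply Lemma 4.3 with $b=1/2$. Then

$$a=2\sigma,\qquad m=2\sigma-\tfrac12,\qquad\lambda=\frac{4\sigma-1}{4\sigma(1+\sigma)^2},\qquad\kappa=m+4\sigma\lambda.$$

On $(1/4,9/20]$, the logarithmic derivative of $\lambda$ is $1/(\sigma(4\sigma-1))-2/(1+\sigma)>0$. Thus $\lambda$ and $\kappa$ increase with $\sigma$, as does $m/a$. At $\sigma=9/20$ we have $\lambda<0.212$, $\kappa<0.781$ and $m/a=4/9$. The hypotheses of the lemma follow.

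(iii) Put

$$\bar\tau=\frac\sigma{2\sqrt{1-\sigma}},\qquad H=1+\bar\tau^2=\frac{(2-\sigma)^2}{4(1-\sigma)},\qquad\bar c=\frac\sigma{2-\sigma}.$$

For $c=1-A\in[\bar c,1]$ and $q=q(A,\bar\tau)$, direct expansion gives $1/q=\sigma+H(c-\bar c)^2/c$. In particular $q\le1/\sigma$. Since $\sigma\ge2/3$,

$$1-\sigma q=\frac{qH(c-\bar c)^2}c\le\frac{H(1-\bar c)}\sigma(c-\bar c)=\frac{2-\sigma}{2\sigma}(c-\bar c)\le c-\bar c.$$

Hence $\sigma q-A\ge\bar c$, and $W(A,\bar\tau)\ge\bar c\sqrt H=\bar\tau$ on $[0,1-\bar c]$.

We have $\sigma q(1-\bar c,\bar\tau)=1$, so Lemma 4.2 applies with $\bar A=1-\bar c$ for every $\tau<\bar\tau$. Letting $\tau$ increase to $\bar\tau$ gives $\mu^*(\sigma)\ge\bar\tau$.

Both $\bar\tau^2$ and $U_1$ equal $1/(4(1-\sigma))+O(1)$. Taking square roots proves the asymptotic formula. □

Theorems 3.1 and 4.1 give a closed-form answer for a range of damping constants that includes the value used in [7].

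**Corollary 4.1.** *Let $n\ge3$, $0<\delta<\sigma<1$ and $0<\mu\le\mu_0$. Every run of Algorithm 1, on every function satisfying Assumptions 3.1 and 3.2, stops at a stationary point or is infinite with $\liminf\|g_k\|=0$, if and only if*

$$\sigma\le\frac{(1+\mu)^2}4.$$

*For $\mu=0.2$, this condition is $\sigma\le0.36$.*

Table 1 lists the bounds of Theorem 4.1, rounded outwards.

**Table 1.** Bounds on $\mu^*(\sigma)$.

| $\sigma$ | 0.25 | 0.36 | 0.40 | 0.45 | 0.50 | 0.70 | 0.80 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|---|---|---|
| Lower bound | 0 | 0.2 | 0.264 | 0.341 | 0.414 | 0.673 | 0.894 | 1.423 | 4.950 |
| Upper bound | 0 | 0.2 | 0.300 | 0.400 | 0.764 | 0.998 | 1.250 | 1.850 | 5.077 |

Since $\mu^*(\sigma)>0$ for all $\sigma>1/4$, and (5) holds for every $\mu>0$, no argument based on (5) alone can reach any $\sigma>1/4$.

## 5. Conclusion and future work

In three or more variables, the DP method is guaranteed to converge under the strong Wolfe line search exactly when $\mu\ge\mu^*(\sigma)$. This replaces the condition $\sigma<1/4$ of [7] by one that can be met for every $\sigma<1$. Convergence holds in the stronger form (15) for objectives that are bounded below with a uniformly continuous gradient, and Lipschitz gradients give an $O(\epsilon^{-2})$ iteration bound.

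Formula (9) is exact for all $\sigma$, but we have reduced it to closed form only for $\sigma\le\sigma_0$. Beyond that value we have two-sided bounds and the asymptotic behaviour, and a simpler exact expression remains to be found. The necessity result concerns the least favourable steps allowed by (3) and (4). Whether a particular line search procedure can tolerate less damping is a further open question.
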